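# Limits of Control Policies for Recovery of Interdependent Systems When Repair Is Much Faster Than Deterioration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery problem of Gehlot, Sundaram and Ukkusuri, in which one entity repairs $N$ deteriorating components under precedence constraints. We work in their fast-repair regime: each repair rate exceeds both $N-1$ times the component's own deterioration rate and the sum of the other deterioration rates, and there is no time constraint. In this regime, the policy that targets the component with the least value of health minus deterioration rate has been stated to be optimal without precedence constraints, $1/k$-optimal on disjoint rooted trees with at most $k$ nodes each, and optimal on complete series graphs. We show that none of these statements holds in general. We prove that the exact worst-case factor of the policy on such trees is $1/(2k)$ for every $k\ge1$, and hence $1/2$ without precedence constraints. Ranking components by their time to failure restores the factor $1/k$. For complete series graphs, we prove that no efficient replacement exists: unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy is $N^{\epsilon-1}$-optimal for any fixed $\epsilon\in(0,1]$, even when the graph has only two levels.

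## I. Introduction

After a disaster or an attack, damaged components may keep losing health until they are either fully repaired or lost for good. A single repair entity must then decide which component to work on at each time-step, and some components cannot be worked on until others have been restored. Gehlot, Sundaram and Ukkusuri [1] formulated this as a control problem whose reward is the number of fully repaired components, extending their model without dependencies [2].

When repair is much faster than deterioration, these papers propose a simple feedback rule: target the component with the least *modified health*, i.e., health minus deterioration rate. Three guarantees have been stated for this rule when there is no time constraint (we refer to the arXiv versions throughout):

- It is optimal without precedence constraints. This is Proposition 1 of [2], as quoted in [1] and restated in Lemma 3 of [3].
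- It is $1/k$-optimal on disjoint rooted trees with at most $k$ nodes each [1, Theorem 5].
- It is optimal on complete series graphs [1, Proposition 2].

We ask which guarantees are attainable in these cases. Two obstacles appear. First, a component with low modified health need not be close to failure. Second, keeping the components of one level alive is different from finishing that level early enough to save the next. We show that the first obstacle costs exactly a factor of two, while the second makes the problem essentially inapproximable.

The rule is a relative of the greedy algorithm for cup games and bamboo garden trimming. In the fixed-rate versions of those games, greedy is known to be worse than deadline-driven scheduling [4], [5], [6]. Those studies bound the largest backlog in a perpetual process. Here we count components, which can leave the process by failure or repair and can enter it through precedence constraints.

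The closest hardness result is [1, Theorem 2]. Its reduction uses equal repair and deterioration rates and exponentially long schedules, so it does not cover fast repair. For several models of deteriorating jobs without failure, the makespan can be minimized in polynomial time under series-parallel precedence constraints [7], which include complete series graphs. Our reduction exploits the cost of interrupting one repair to keep another component alive.

### Our contributions

All of the following results are for the fast-repair regime (Assumption 1 below) with no time constraint, unless stated otherwise.

First, we prove that on every directed acyclic graph (DAG), the least-modified-health policy repairs at least half as many nodes as the largest number of source nodes that any sequence can repair. It is therefore $1/(2k)$-optimal on disjoint rooted trees with at most $k$ nodes each. We construct examples showing that this factor is sharp for every $k$.

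Second, we prove that targeting the node with the least time to failure is $1/k$-optimal on these trees. In particular, it is optimal without precedence constraints. The two policies coincide when all deterioration rates are equal, so the first two statements above are valid in that case.

Third, we show that on complete series graphs with two levels, both policies can repair only two nodes when all $N$ can be repaired, even with homogeneous rates. With heterogeneous rates, we prove that no polynomial-time policy is $N^{\epsilon-1}$-optimal on these graphs unless $\mathrm P=\mathrm{NP}$. The same reduction shows that the problem with a time constraint and no precedence constraints is strongly NP-hard.

Section II gives the model. Sections III and IV treat trees and complete series graphs, and the appendix contains the reduction.

## II. Problem Statement

We use the model of [1]. The components are the nodes of a DAG $G=\{\mathcal V,\mathcal E\}$ with $|\mathcal V|=N\ge2$. Node $j$ has an initial health $v_0^j$, a repair rate $\Delta_{inc}^j$ and a deterioration rate $\Delta_{dec}^j$, all in $(0,1)$. In time-step $t\in\{0,1,\ldots\}$ the entity targets a node $u_t$ whose in-neighbors all have health $1$. If $v_t^j\in(0,1)$, then

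$$
v_{t+1}^j=\begin{cases}\min(1,\,v_t^j+\Delta_{inc}^j)&\text{if }u_t=j,\\ \max(0,\,v_t^j-\Delta_{dec}^j)&\text{if }u_t\ne j.\end{cases}
$$

The values $1$ (**repaired**) and $0$ (**failed**) are permanent. We say that $j$ fails *in step* $t$ if $v_t^j>0=v_{t+1}^j$.

**Problem 1.** Given $T\in\mathbb N\cup\{\infty\}$, choose the actions in steps $0,\ldots,T$ so as to maximize the number of repaired nodes.

A policy is **$\alpha$-optimal** on a class of instances if it always repairs at least $\alpha$ times the optimal number of nodes. We take $T=\infty$ except in Corollary 1. We write

$$
d_j=\Delta_{dec}^j,\qquad g_j=\Delta_{inc}^j+\Delta_{dec}^j,\qquad S=\sum_{j\in\mathcal V}d_j .
$$

**Assumption 1.** For all $j$, $\Delta_{inc}^j>(N-1)\Delta_{dec}^j$ and $\Delta_{inc}^j>\sum_{l\ne j}\Delta_{dec}^l$. Equivalently, $g_j>Nd_j$ and $g_j>S$.

This is the condition on the rates in [1, Section IV].

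**Definition 1.** A **source** is a node with no in-neighbors. A node is **active** at step $t$ if its health lies in $(0,1)$ and all its in-neighbors are repaired. We denote by $\rho$ the largest number of sources that a single control sequence can repair.

**Definition 2.** The **modified health** of node $j$ is $x_t^j=v_t^j-d_j$. The **least-modified-health (LMH) policy** targets an active node with the least $x_t^j$, breaking ties arbitrarily. It stops when no node is active.

Suppose the health of $j$ lies in $(0,1)$ at times $s\le t$, and $j$ is targeted $y$ times in steps $s,\ldots,t-1$. Then

$$
x_t^j=x_s^j+yg_j-(t-s)d_j,\qquad x_s^j>-d_j. \tag{1}
$$

## III. Control Sequences for Disjoint Rooted Trees

We begin by showing that the LMH policy need not be optimal, even without precedence constraints.

**Example 1.** Take three nodes and no edges. The initial health values are $0.01,\,0.15,\,0.15$, the deterioration rates are $0.001,\,0.1,\,0.1$, and all repair rates are $0.5$. Assumption 1 holds. The LMH policy first targets node 1. Nodes 2 and 3 then both have health $0.05$, so one of them fails in the next step. However, the sequence $2,3,2,3,3,1,1$ repairs all three nodes.

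### A. Properties of the least-modified-health policy

**Lemma 1.** Suppose $g_j>Nd_j$ for all $j$. Consider any policy that targets an active node whenever one exists and stops otherwise.

(a) A node targeted in step $s$ does not fail in steps $s,\ldots,s+N-1$.

(b) The policy stops after finitely many steps. At that time, every source and every node that has been targeted is either repaired or failed.

*Proof.* After step $s$, the targeted node $j$ is repaired or has health larger than $\Delta_{inc}^j>(N-1)d_j$. This gives (a).

For (b), consider the sum of $v_t^j/g_j$ over the active nodes. It is bounded. In each step that leaves the active set unchanged, it increases by at least $1-\sum_{j\in\mathcal V}d_j/g_j>0$. The active set changes at most $2N$ times, so the policy stops. A source or a previously targeted node with health in $(0,1)$ would still be active. ∎

For the rest of this subsection, Assumption 1 holds and the entity follows the LMH policy. Let $\lambda_t=x_t^{u_t}$ be the least modified health among the nodes active at step $t$. Then

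$$
v_{t+1}^l\ge x_t^l\ge\lambda_t\quad\text{for every node $l$ active at step }t. \tag{2}
$$

**Definition 3.** Step $t$ is **high** if $\lambda_t\ge S$ and **low** otherwise. A **run** is a maximal interval of low steps.

By (2), an active node can fail only in a low step. We treat long and short runs separately. The next lemma shows that a long run must target many different nodes.

**Lemma 2.** No node is targeted three times in an interval of at most $N$ consecutive low steps.

*Proof.* Suppose $j$ is targeted for the first time in the interval in step $s$, and for the third time in step $t\le s+N-1$. By (1),
$$\lambda_t>-d_j+2g_j-(N-1)d_j>g_j>S,$$
so step $t$ is high, a contradiction. ∎

The following lemma is the key to the analysis. It shows that in a short run, the loss of previously active nodes is offset by newly available nodes that the policy targets.

**Lemma 3.** Let step $h$ be high, and suppose a run of length at most $N$ starts at step $h+1$. Call a node *old* if it is active at step $h$. Call it *new* if it is targeted in the run and is not old. Then the number of old nodes that fail in the run is at most the number of new nodes.

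*Proof.* Let $\mathcal F$ be the set of old nodes that fail in the run, and let $f$ be the number of new nodes. We may assume $\mathcal F\neq\emptyset$. By Lemma 1(a), no node of $\mathcal F$ is targeted in the run. Let $j\in\mathcal F$ have the least deterioration rate in $\mathcal F$, write $d=d_j$, and let $j$ fail in step $e$. Since $x_e^j\le0$,

$$
\lambda_t\le x_t^j\le(e-t)d\qquad\text{for }h<t\le e. \tag{3}
$$

Call a node $l$ *slow* if $d_l\le d$, and *fast* otherwise. A fast node $l$ is targeted at most once in steps $h+1,\ldots,e$. Indeed, if it were targeted in steps $s<t$ of this interval, then (1) and $e-s\le N-1$ would give
$$\lambda_t>(N-1-t+s)d_l\ge(e-t)d,$$
contradicting (3).

For $h\le t\le e$, let $\mathcal K_t$ be the set of slow nodes that are old or are targeted in steps $h+1,\ldots,t$. We assign a type and a charge $c_t$ to each step $t\in\{h+1,\ldots,e\}$.

- Type 1: $u_t\notin\mathcal K_{t-1}$. Set $c_t=d$.
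- Type 2: $u_t\in\mathcal K_{t-1}$, and no earlier step of type 2 targets $u_t$. Set $c_t=d_{u_t}$.
- Type 3: all other steps. Set $c_t=0$.

Let $L_t=S-\sum_{s=h+1}^tc_s$. We prove by induction that

$$
v_{t+1}^l\ge L_t\qquad\text{for all }l\in\mathcal K_t,\quad h\le t\le e, \tag{4}
$$

and that $\lambda_t\ge L_t$ whenever step $t$ has type 2 or 3. For $t=h$, (4) follows from (2), because step $h$ is high.

Suppose step $t$ has type 1. Every node of $\mathcal K_{t-1}$ loses at most $d=c_t$ in this step. If $u_t$ joins $\mathcal K_t$, then it is slow, and its new health is at least $\Delta_{inc}^{u_t}>S-d\ge L_t$. Thus (4) holds.

Suppose step $t$ has type 2 or 3, so that $\mathcal K_t=\mathcal K_{t-1}$. For type 2,
$$\lambda_t=v_t^{u_t}-d_{u_t}\ge L_{t-1}-c_t=L_t.$$
For type 3, let $s<t$ be the step of type 2 that targets $u_t$. By (1) and $t-s<N$, we have $\lambda_t>\lambda_s\ge L_s\ge L_t$. In both cases, (2) gives (4) for the active nodes of $\mathcal K_t$. The other nodes of $\mathcal K_t$ are repaired or failed, so their health is unchanged and (4) persists. This completes the induction.

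Applying (4) to node $j$ with $t=e$ gives $L_e\le0$. Hence the total charge is at least $S$.

We now bound the total charge from above. A targeted fast node $l$ is charged once, with charge $d<d_l$. A targeted slow node $l$ is charged $d_l$ at most once, and it incurs one further charge $d$ only if it is new. No targeted node belongs to $\mathcal F$. Therefore

$$
S\le fd+\sum_{l\notin\mathcal F}d_l\le fd+S-|\mathcal F|\,d,
$$

which gives $|\mathcal F|\le f$. ∎

### B. Exact guarantee of the policy

**Theorem 1.** Suppose Assumption 1 holds and $T=\infty$. On every DAG, the LMH policy repairs at least $\rho/2$ nodes. In particular, it is $\frac1{2k}$-optimal when $G$ is a set of disjoint rooted trees with at most $k$ nodes each.

*Proof.* Let $J$ be the number of nodes repaired by the policy. We choose a time $P$ as follows.

- Case A: some run has length at least $N$. Let $P-1$ be the final step of the last such run.
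- Case B: every run has length less than $N$. Let $P$ be the length of the run that starts at step $0$, with $P=0$ if step $0$ is high.

In both cases, every run from time $P$ onwards is preceded by a high step and has length less than $N$.

Let $\mathcal Z$ be the set of nodes that are targeted before step $P$ and have positive health at time $P$. Define the following counts:

- $n_1$: sources first targeted in a step $t\ge P$;
- $n_2$: non-sources first targeted in a step $t\ge P$;
- $n_3$: nodes that are targeted at some time and fail in a step $t\ge P$;
- $n_4$: sources that are never targeted and fail in a step $t\ge P$.

By Lemma 1(b), $J=|\mathcal Z|+n_1+n_2-n_3$.

A node counted in $n_3$ or $n_4$ is active when it fails, so it fails in a run. It is old for that run: either it is a source, or by Lemma 1(a) it was targeted before the run began. On the other hand, each new node of a run is a non-source that is first targeted in that run. Summing Lemma 3 over the runs from time $P$ onwards gives $n_3+n_4\le n_2$. Hence

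$$
J\ge|\mathcal Z|+n_1+n_4. \tag{5}
$$

In Case A, steps $P-N,\ldots,P-1$ target at least $N/2$ distinct nodes by Lemma 2. These nodes lie in $\mathcal Z$ by Lemma 1(a). Thus $J\ge N/2\ge\rho/2$.

In Case B, $P<N$, so every node targeted before step $P$ lies in $\mathcal Z$. By Lemma 2, $P=|\mathcal Z|+r$, where $r$ is the number of nodes targeted twice before step $P$.

Call a node $l$ *urgent* if $v_0^l\le Pd_l$. An urgent node fails unless it is targeted in one of the first $P$ steps. Hence no sequence repairs more than $P$ urgent nodes.

Suppose the LMH policy targets $l$ for the second time in a step $t<P$. By (1),
$$S>\lambda_t=v_0^l-(t+1)d_l+g_l>v_0^l-Pd_l+S,$$
so $l$ is urgent. Thus $\mathcal Z$ contains at most $|\mathcal Z|-r$ nodes that are not urgent. A non-urgent source outside $\mathcal Z$ has positive health at time $P$, so it is counted in $n_1$ or $n_4$. Using (5),

$$
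\rho\le P+(|\mathcal Z|-r)+n_1+n_4=2|\mathcal Z|+n_1+n_4\le2J.
$$

Finally, a sequence that repairs any node of a rooted tree also repairs its root. The optimal reward on disjoint rooted trees with at most $k$ nodes each is therefore at most $k\rho\le2kJ$. ∎

The factor in Theorem 1 is sharp for every $k$.

**Theorem 2.** For all integers $k,n\ge1$, there is an instance with the following properties. Assumption 1 holds, $T=\infty$, and $G$ is a set of disjoint rooted trees with at most $k$ nodes each. All $N=2nk+1$ nodes can be repaired, but the LMH policy repairs at most $n+2$ nodes under every tie-breaking rule. Consequently, the policy is not $\alpha$-optimal on this class for any $\alpha>\frac1{2k}$.

*Proof.* Take $n$ roots of type A, $n$ roots of type B, and an isolated node $z$. Give each root of type A or B exactly $k-1$ children. Let $\delta=1/(20N^2)$, and choose the parameters as follows.

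| Node | $v_0$ | $\Delta_{dec}$ | $\Delta_{inc}$ |
|---|---|---|---|
| A-roots and all children | $\delta$ | $\delta/(4N)$ | $1/2$ |
| B-roots | $(n+2)\delta$ | $\delta$ | $1/2$ |
| $z$ | $\delta$ | $\delta/(4N)$ | $N\delta$ |

Every repair rate is at least $N\delta$ and every deterioration rate is at most $\delta$, so Assumption 1 holds. A node other than a B-root that is never targeted reaches health $0$ exactly at time $4N$.

To repair all nodes, first target each B-root once. Then finish the B-roots one by one, using at most two steps each. Next repair the A-roots and then the children, using two consecutive steps each. This takes at most $3N$ steps, after which $z$ is still alive and can be repaired.

Now consider the LMH policy. In steps $t\le n$, the B-roots have modified health $(n+1-t)\delta\ge\delta$. In these steps, the A-roots and $z$ have modified health below $\delta$ until they are targeted, and above $\delta$ afterwards. So steps $0,\ldots,n$ target the A-roots and $z$ once each.

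In step $n+1$, all B-roots have modified health $0$. One of them is targeted, and the others fail.

From then until step $4N-1$, the surviving A- and B-roots have modified health at least $1/2-4N\delta>1/4$. The health of $z$ is at most $\delta+4N^2\delta\le1/4$. The policy therefore targets $z$ throughout this period. No root is repaired before time $4N$, so all children fail. Only the $n$ A-roots, one B-root and $z$ remain. ∎

### C. Near-optimal policy

The factor $1/k$ can be recovered with a different index. The **least-lifetime policy** targets an active node with the least value of $v_t^j/d_j$. It is an earliest-deadline rule in the sense of [6]. The same ratio is used in [2] to select a set of nodes (see Algorithm 1 of [3]), although the selected nodes are then sequenced by modified health.

**Proposition 1.** Suppose $\Delta_{inc}^j>(N-1)\Delta_{dec}^j$ for all $j$, and $T=\infty$. On every DAG, the least-lifetime policy repairs at least $\rho$ nodes. Hence it is $1/k$-optimal on disjoint rooted trees with at most $k$ nodes each, and it is optimal when $\mathcal E=\emptyset$.

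*Proof.* Suppose node $j$ is active and not targeted in steps $s,\ldots,e$, and fails in step $e$, where $e-s\le N-1$. Then

$$
v_t^{u_t}/d_{u_t}\le v_t^j/d_j\le e+1-t\qquad\text{for }s\le t\le e. \tag{6}
$$

If a node $l$ were targeted in two steps $t'<t$ of this interval, then (1) would give $v_t^l/d_l>N-t+t'\ge e+1-t$, contradicting (6). So the targeted nodes are distinct. They also differ from $j$, so the interval has at most $N-1$ steps.

By Lemma 1(a), a node that fails after being targeted is active and untargeted during its last $N$ steps. We have just shown that this is impossible. Thus every targeted node is repaired.

If no source fails, we are done. Otherwise, let $e$ be the last step in which a source fails. That source is never targeted, so $e\le N-2$, and the argument above applies with $s=0$. By (6), steps $0,\ldots,e$ target $e+1$ distinct nodes $l$ with $v_0^l\le(e+1)d_l$, and all of them are repaired. No sequence repairs more than $e+1$ nodes with this property. Every source without this property survives step $e$, and so it is repaired, by the choice of $e$. Hence the reward is at least $\rho$. ∎

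**Remark 1.** If all deterioration rates are equal, the LMH and least-lifetime policies coincide. The conclusion of [1, Theorem 5] therefore holds under that additional assumption.

## IV. Control Sequences for Complete Series Graphs

In a **complete series graph** [1], the nodes are divided into levels, and each node has an incoming edge from every node of the preceding level. With one level there are no edges, and Proposition 1 gives an optimal policy. With two levels, both policies can perform very badly, even for homogeneous rates.

**Example 2.** Let $N\ge3$ and $\delta=1/(4N^3)$. Every node has deterioration rate $\delta$ and repair rate $N\delta$, so Assumption 1 holds. The first level has two nodes with initial health $1/2=2N^3\delta$. The second level has $N-2$ nodes with initial health $(4N^2+3N)\delta$.

Repairing the first-level nodes one after the other takes $2N^2+(2N^2+2N)$ steps. The second-level nodes then have health $N\delta$, and targeting them cyclically repairs all of them. So the optimal reward is $N$.

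Under the LMH policy, the numbers of steps given to the two first-level nodes differ by at most one until one of them is repaired. Suppose they are repaired, in order, with $y_1$ and $y_2$ steps of work. Then
$$Ny_1-(y_1-1)\ge2N^3,\qquad Ny_2-y_1\ge2N^3.$$
Both $y_1$ and $y_2$ are therefore at least $(2N^3-1)/(N-1)>2N^2+2N$. The first level takes more than $4N^2+4N$ steps, by which time the whole second level has failed. The LMH policy, which here equals the least-lifetime policy, repairs at most two nodes.

For heterogeneous rates, no efficient policy can do much better in the worst case. We call a policy **polynomial-time** if it computes $u_t$ from the instance and the history in time polynomial in $t$ and in the size of the instance. The following result is proved in the appendix.

**Theorem 3.** Fix $\epsilon\in(0,1]$ and an integer $\gamma\ge1$. Consider instances in which $T=\infty$, $G$ is a complete series graph with two levels, and $\Delta_{inc}^j>N^\gamma\Delta_{dec}^l$ for all nodes $j,l$. It is NP-hard to distinguish instances in which all $N$ nodes can be repaired from those in which every sequence repairs fewer than $N^\epsilon$ nodes. This holds even if all data are ratios of integers bounded by a polynomial in the input length. Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy is $N^{\epsilon-1}$-optimal on these instances.

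These instances satisfy Assumption 1. The exponent cannot be improved, since repairing a single source is $1/N$-optimal. The number of levels cannot be reduced, by Proposition 1. The reduction also applies to time constraints.

**Corollary 1.** Problem 1 with finite $T$ is strongly NP-hard, even if $\mathcal E=\emptyset$ and Assumption 1 holds.

## V. Conclusions

Under Assumption 1 and without a time constraint, the least-modified-health policy has worst-case factor exactly $1/(2k)$ on disjoint rooted trees with at most $k$ nodes each. The least-lifetime policy achieves $1/k$. On complete series graphs, one level admits a simple optimal policy, while two levels admit no polynomial-time $N^{\epsilon-1}$-optimal policy unless $\mathrm P=\mathrm{NP}$. Our reduction uses heterogeneous rates, and we have not determined the complexity of complete series graphs with homogeneous fast repair.

## VI. Appendix

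We prove Theorem 3 and Corollary 1 by a reduction from the following problem, which is NP-complete even when its numbers are written in unary [8]. Using long jobs to separate groups of short ones is a standard device in such reductions [8]. Hardness arising from a piecewise linear cost of time also appears in [9].

**Problem 2 (3-Partition).** Given positive integers $B$ and $a_1,\ldots,a_{3m}$ with $B/4<a_i<B/2$ and $\sum_i a_i=Q=mB$, can the $a_i$ be divided into $m$ groups, each with sum $B$?

The first level will contain a short *item* node for each $a_i$, and $m$ long *anchor* nodes. Repairing an item before an anchor saves a little time. However, if too many items are repaired early, the entity must interrupt its work to keep a later anchor alive, and this costs more than was saved.

### A. Construction

Let $M=(4m)^{\lceil1/\epsilon\rceil}$ and $N=4m+M$, so that $N^\epsilon>4m$. Set

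$$
R=100N^\gamma Q^2,\qquad U=R^7,\qquad q=1+1/R.
$$

Note that $q^m<1.1$. For $0\le c\le m$, define

$$
p_c=R^4-\tfrac12R^3q^{-c},\qquad z_c^*=U+B\sum_{s=0}^{c-1}p_s,\qquad t_c=q^cz_c^*-U.
$$

Then $0=t_0<t_1<\cdots<t_m<U/4$, and for $c\ge1$,

$$
p_c-p_{c-1}=\tfrac12R^2q^{-c}. \tag{7}
$$

Let $H=\lfloor t_m+R^2/4\rfloor$.

We describe a node by a triple $(w,\tau,r)$, which stands for

$$
\Delta_{dec}=\frac1{w+\tau},\qquad v_0=\frac{\tau}{w+\tau},\qquad \Delta_{inc}=\frac r{w+\tau}.
$$

In units of its own deterioration rate, such a node starts $\tau$ above failure and $w$ below full health. It gains $r$ when targeted and loses $1$ otherwise. The nodes are as follows.

| Node | Level | $w$ | $\tau$ | $r$ |
|---|---|---|---|---|
| item of size $a_i$, $1\le i\le3m$ | 1 | $U-R^6/2$ | $U$ | $R^3/a_i$ |
| anchor $c$, $1\le c\le m$ | 1 | $U$ | $\lceil t_{c-1}\rceil+R^2$ | $R$ |
| $M$ identical nodes | 2 | $U$ | $H$ | $U+H-1$ |

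Every node has $U\le w+\tau\le2U$ and $R\le r<w+\tau$. So all data lie in $(0,1)$, and
$$\Delta_{inc}^j\ge R/(2U)>N^\gamma/U\ge N^\gamma\Delta_{dec}^l\qquad\text{for all }j,l.$$
The data are ratios of polynomially bounded integers, and they can be computed in polynomial time.

### B. Completion times of the first level

Consider any sequence that repairs the whole first level. Number the first-level nodes $1,\ldots,4m$ in the order in which they are repaired. Let $C_i$ be the first time at which the $i$th node has health $1$, and let $y_i$ be the number of steps before that time in which it is targeted. Put

$$
Y_i=y_1+\cdots+y_i,\qquad e_i=C_i-Y_i\ge0,
$$

with $Y_0=0$. Every step before $C_i$ that targets a node still unrepaired at time $C_i$ is counted in $e_i$.

Before $C_i$, the $i$th node is left alone for $Y_{i-1}+e_i$ steps. It reaches full health on its $y_i$th targeted step and not earlier. Thus, for its triple $(w,\tau,r)$,

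$$
y_i=\frac{w+Y_{i-1}+e_i}{r}+\eta_i,\qquad0\le\eta_i<1. \tag{8}
$$

Let $s_i$ be the number of anchors among the first $i$ nodes. Define $z_i=q^{-s_i}(U+Y_i)$, so that $z_0=U$. If the $i$th node is an anchor, (8) gives

$$
z_i-z_{i-1}=q^{-s_i}\left(\frac{e_i}R+\eta_i\right). \tag{9}
$$

If it is an item of size $a$, (8) gives

$$
z_i-z_{i-1}=a\,p_{s_i}+\frac{a(z_{i-1}-U)}{R^3}+q^{-s_i}\left(\frac{a\,e_i}{R^3}+\eta_i\right). \tag{10}
$$

By induction, $z_i\ge U$, and every term on the right of (9) and (10) is nonnegative.

**Lemma 4.** If the answer to 3-Partition is *yes*, then the first level can be repaired by time $H-M$.

*Proof.* For $c=1,\ldots,m$, proceed as follows. Target anchor $c$ for $R^4$ steps, repair the items of the $c$th group one after the other, and then finish anchor $c$. We first compute the completion times with failure at health $0$ ignored. We then check that all first-level health values stay positive.

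The initial $R^4$ steps do not finish an anchor, since $R^5<U$. Hence $e_i=R^4$ for items and $e_i=0$ for anchors.

Suppose that $z_{i-1}-U\le2QR^4$. By (9) and (10), an anchor then increases $z$ by at most $1$, and an item of size $a$ increases it by at most $ap_{s_i}+2aQR+aR+1$. The terms other than $ap_{s_i}$ sum to at most
$$2Q^2R+QR+4m\le4Q^2R.$$
This gives $z_i-U\le QR^4+4Q^2R\le2QR^4$, so the supposition holds throughout, by induction.

It follows that $z_i\le z_c^*+4Q^2R$ when anchor $c$ is finished. This happens at time

$$
C_i=q^cz_i-U\le t_c+5Q^2R<t_c+R^2/8. \tag{11}
$$

We now check that no first-level node fails. The schedule lasts less than $U/2$ steps, so no item fails. Anchor 1 is targeted at time $0$. By (11), anchor $c+1$ has positive health when it is first targeted. After its initial $R^4$ steps, an anchor can be left alone for $R^5$ steps. By (8), an item of size $a$ takes at most $2aR^4$ steps, so a group takes at most $2BR^4<R^5$ steps. Thus no anchor fails.

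Finally, (11) with $c=m$ gives $H-C_{4m}\ge R^2/8-1\ge M$. ∎

**Lemma 5.** If the answer to 3-Partition is *no*, then every sequence that repairs the first level has $C_{4m}\ge H$.

*Proof.* For $1\le c\le m$, let $i(c)$ be the position of the $c$th anchor to be repaired. Let $\sigma_c$ be the total size of the items repaired before it, and put $\xi_c=\sigma_c-cB$. The $\xi_c$ are integers, and $\xi_m\le0$. They are not all zero, since otherwise the anchors would divide the items into groups with sum $B$.

We claim that

$$
\frac{e_{i(c)}}R\ge\frac34R^2\max(\xi_c,0). \tag{12}
$$

This is clear if $\xi_c\le0$. Suppose $\xi_c\ge1$, so that $c<m$, and write $i=i(c)$. By (9) and (10),
$$z_i\ge U+\sigma_cp_0\ge U+\sigma_cR^4-\tfrac12QR^3.$$
Since $z_c^*\le U+cBR^4$, we get $z_i-z_c^*\ge\xi_cR^4-\frac12QR^3>0$. Therefore
$$C_i\ge q^cz_i-U\ge t_c+\xi_cR^4-\tfrac12QR^3.$$

Only $c$ anchors are repaired at time $C_i$. So one of the anchors labelled $1,\ldots,c+1$ in the construction is still unrepaired, and it has $\tau\le t_c+R^2+1$. It has been targeted $y\le e_i$ times. It is eventually repaired, so it has not failed, which means that $\tau+Ry-(C_i-y)>0$. Hence
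$$(R+1)e_i>C_i-\tau\ge\xi_cR^4-QR^3\ge\xi_cR^3(R-Q).$$
Since $(R-Q)/(R+1)\ge3/4$, this proves (12).

Next, set $\sigma_0=0$ and $\sigma_{m+1}=Q$. Summing (9) and (10) gives

$$
z_{4m}\ge U+\sum_{s=0}^m(\sigma_{s+1}-\sigma_s)p_s+\sum_{c=1}^mq^{-c}\,\frac{e_{i(c)}}R.
$$

Summation by parts and (7) give

$$
\sum_{s=0}^m(\sigma_{s+1}-\sigma_s)p_s=B\sum_{s=0}^{m-1}p_s-\frac{R^2}2\sum_{c=1}^mq^{-c}\xi_c.
$$

Combining these with (12), we obtain

$$
z_{4m}-z_m^*\ge R^2\sum_{c=1}^mq^{-c}\left(\tfrac34\max(\xi_c,0)-\tfrac12\xi_c\right)\ge\frac{R^2}{4}q^{-m}\sum_{c=1}^m|\xi_c|\ge\frac{R^2}{4}q^{-m}.
$$

Thus $C_{4m}\ge q^mz_{4m}-U\ge t_m+R^2/4\ge H$. ∎

### C. Proofs of the hardness results

*Proof of Theorem 3.* A second-level node that is first targeted in a step $t\le H-1$ is repaired in that step, because its health is at least $\Delta_{dec}$ and $\Delta_{inc}=1-\Delta_{dec}$. If it has not been targeted before time $H$, it has failed.

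For a *yes* instance, Lemma 4 leaves enough time to repair all $M$ second-level nodes, so the optimal reward is $N$. For a *no* instance, Lemma 5 shows that no second-level node can be repaired, so the optimal reward is at most $4m<N^\epsilon$. This proves the first two assertions.

On a *yes* instance, an $N^{\epsilon-1}$-optimal policy repairs at least $N^\epsilon>4m$ nodes, so it finishes the first level before time $H$. On a *no* instance, no policy does so. Since $H$ is polynomially bounded, simulating such a polynomial-time policy for $H$ steps would decide 3-Partition in polynomial time. ∎

*Proof of Corollary 1.* Delete the second level and set $T=H-2$, so that $H-1$ steps are available. Assumption 1 continues to hold. By Lemmas 4 and 5, all $4m$ remaining nodes can be repaired if and only if the answer to 3-Partition is *yes*. ∎
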